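# The cost of keeping the gradient small in unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity bounds for nonconvex optimization say when a small gradient is first seen. We determine how soon the gradient can be guaranteed to stay small. The objective has $n\ge2$ variables, an $L$-Lipschitz $p$-th derivative and a global minimizer within distance $R$ of the starting point. We give an algorithm which, knowing $L$ and $R$, has gradient norm $O(LR^pk^{-p/n})$ at its $k$-th evaluation point for every $k\ge1$. Up to a factor depending only on $p$, no algorithm, even a randomized one, can guarantee a better nonincreasing bound that tends to zero and holds for all $k$ simultaneously. We also prove that a uniform guarantee of this kind, however slow, rules out a uniform $O(\epsilon^{-s})$ bound on the number of evaluations with gradient norm above $\epsilon$, for every $s<n/p$.

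## 1 Introduction

The filter-trust-region method of Gould, Sainvitu and Toint [6] satisfies $\liminf_k\|g_k\|=0$, where $g_k$ is the gradient at the $k$-th iterate, but it may return to large gradients infinitely often. Its authors ask whether this can be prevented without harming the method. We study the quantitative form of their question for arbitrary algorithms: by what time can large gradients be excluded for good, and at what price?

Existing complexity theory does not answer this. For objectives with a Lipschitz $p$-th derivative, regularization methods find a gradient of norm at most $\epsilon$ within $O(\epsilon^{-(p+1)/p})$ evaluations [1, 11]. This is optimal in high dimension [3], and the fixed-dimensional problem is studied in [2, 8, 13, 16]. The proofs for regularization methods also bound the *number* of larger gradients, but not the index of the *last* one. Similarly, the classical result $\lim_k\|g_k\|=0$ for trust-region methods [4] comes without a rate. Limits on guarantees valid at every iteration have recently been obtained for convex problems and methods with prescribed coefficients [9, 14]. We are not aware of a corresponding result for nonconvex problems.

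We assume that there are $n\ge2$ variables and that a global minimizer lies in a known ball. We prove the following.

- The optimal vanishing bound on the gradient at all evaluation points is of order $k^{-p/n}$, with constants independent of $n$ (Theorems 3.2 and 4.4). The same holds if only the point with the lowest objective value is monitored. The bound is attained by an algorithm that also finds its first small gradient within $O(\epsilon^{-(p+1)/p})$ evaluations.
- For deterministic algorithms, the exponent $p/n$ cannot be improved by letting the constant depend on the objective (Theorem 4.5).
- If the gradients converge to zero uniformly over the problem class, at any rate, then the number of evaluations with gradient norm above $\epsilon$ has worst-case exponent at least $n/p$, and this is sharp (Theorem 4.6).

The last result shows that, for $n>p+1$, no method can have both the usual bound on how many large gradients occur and any uniform bound on when they occur. The lower bounds concern the points an algorithm visits. They do not restrict an algorithm's ability to report the smallest gradient seen so far.

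Our algorithm combines the step of [1, 11] with exclusion tests familiar from branch and bound (see [5], for instance). Hiding a small well is a classical device in global optimization [10], and lower bounds based on hidden descent paths appear in [13]. Our last construction threads a valley through a Cantor-like family of balls, in the manner of Whitney [15]. The new feature is a randomization that makes this valley costly to follow at every scale.

Section 2 states the problem and the algorithm, whose convergence is analyzed in Section 3. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The problem and the new algorithm

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,$$
and write $g=\nabla f$. Norms are Euclidean or induced by the Euclidean norm, and $\mathcal B$ is the closed unit ball. Fix an integer $p\ge1$. The class $\mathcal F(L,R)$ is defined by two assumptions.

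**A1** $f$ is $p$ times continuously differentiable, and $\nabla^pf$ is Lipschitz on $\mathbb R^n$ with constant $L$.

**A2** $f$ has a global minimizer $x_*\in R\mathcal B$. We write $f_*=f(x_*)$.

An *algorithm* produces evaluation points $x_0,x_1,\ldots$. Each is a measurable function of a random seed and of the values and derivatives of $f$ at the previous points. An algorithm that stops is regarded as repeating its last point. We write $g_k=g(x_k)$, and call $k$ *improving* if $f(x_k)<f(x_j)$ for all $j<k$.

### 2.1 Keeping the gradient small

One safeguard is suggested in [6]: forbid filter iterations when the current gradient norm exceeds a large multiple of the smallest one found so far. Whether this makes all limit points critical is left open there. A variation on Example 3.1 of that paper shows that it does not, at least with the approximate Hessians its algorithm allows.

**Example 2.1** Let $f(x)=x^3(3x-4)$. In the notation of [6], take $\eta_1<0.87$, $\gamma_g<\frac12$, $\Delta_0>2$ and the radius update (3.24) of that paper. Choose small $u_j,v_j\downarrow0$ such that each of $|f'(-u_0)|,|f'(1+v_0)|,|f'(-u_1)|,\ldots$ is less than half its predecessor. Consider the iterates
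$$-u_0,\ \tfrac54,\ 1+v_0,\ -u_1,\ \tfrac54,\ 1+v_1,\ \ldots$$
Each step $s$ from $x$ minimizes the quadratic model with curvature $-f'(x)/s$, and these curvatures are positive and bounded.

In each cycle, the ratio of achieved to predicted decrease is arbitrarily large for the first step and close to $131/150$ for the second. Both steps therefore pass the ordinary trust-region test. The third step is acceptable for the filter and stays below $f(x_0)$. The safeguard permits it, since it starts at the smallest gradient found so far. The radius is doubled before each halving, so it exceeds every step length. Yet the limit point $\frac54$ is not critical.

We now ask what any algorithm can guarantee. We say that an algorithm *settles at level $\epsilon$ by time $T$* on a class of functions if, for each $f$ in the class, with probability at least $\frac34$,
$$\inf_k\|g_k\|=0\quad\text{and}\quad\|g_k\|\le\epsilon\ \text{ for every improving }k\ge T.\tag{2.1}$$
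This is a weak requirement. Suppose that, with probability at least $\frac34$, an algorithm satisfies $\|g_k\|\le\rho_k$ for all $k\ge1$, where $\rho_k\downarrow0$ is the same for the whole class. Then it settles at level $\rho_T$ by time $T$, for every $T$. The same is true if $\rho_k$ only bounds the gradient at a point of lowest value among $x_0,\ldots,x_k$.

### 2.2 Computing the trial points

Let $m_z$ be the Taylor polynomial of $f$ of degree $p$ at $z$. By A1,
$$|f(x)-m_z(x)|\le\frac{L\|x-z\|^{p+1}}{(p+1)!},\qquad\|g(x)-\nabla m_z(x)\|\le\frac{L\|x-z\|^p}{p!}.\tag{2.2}$$
The algorithm maintains a list of trust regions of equal radius, one of which contains $x_*$. It explores only points at which (2.2) cannot exclude a zero gradient. Each such evaluation is followed by a local descent step.

**Algorithm 2.1** ***Multiple Trust-Region Algorithm***

**Step 0: Initialization.** The constants $L$ and $R$ are given. Evaluate $f$ and its first $p$ derivatives at $x_0=0$. Set $\mathcal P_0=\{x_0\}$, $\mathcal P_1=\emptyset$ and $j=0$. Write $\Delta_j=2^{-j}R$.

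**Step 1: Determine a trial point.** Call a pair $(z,x)\in\mathcal P_j\times R\mathcal B$ *acceptable* if
$$\|x-z\|\le\Delta_j,\qquad\|\nabla m_z(x)\|\le\frac{L\Delta_j^p}{p!},\tag{2.3}$$
and $\|x-z'\|\ge\Delta_{j+1}$ for all $z'\in\mathcal P_{j+1}$. If there is no acceptable pair, go to Step 3. Otherwise choose one that minimizes $m_z(x)$, evaluate at $x$ and add $x$ to $\mathcal P_{j+1}$.

**Step 2: Take a descent step.** Let $\bar x$ be an evaluated point of lowest value. Evaluate at a global minimizer $x^+$ of
$$m_{\bar x}(x)+\frac{2L}{(p+1)!}\|x-\bar x\|^{p+1},$$
and go to Step 1.

**Step 3: Reduce the radius.** Increment $j$ by one, set $\mathcal P_{j+1}=\emptyset$ and go to Step 1.

The acceptable pairs form a compact set, so Step 1 is well defined. We count only evaluations, and not the work of solving the subproblems.

## 3 Global convergence

We first recall the standard properties of the descent step [1, 11].

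**Lemma 3.1** *Suppose that A1 holds, and let $s=x^+-\bar x$ in Step 2. Then*
$$f(\bar x)-f(x^+)\ge\frac{L\|s\|^{p+1}}{(p+1)!}\quad\text{and}\quad\|g(x^+)\|\le\frac{3L\|s\|^p}{p!}.$$

**Proof.** The regularized model at $x^+$ is at most $f(\bar x)$. Its gradient vanishes there, so $\|\nabla m_{\bar x}(x^+)\|=2L\|s\|^p/p!$. Now apply (2.2). □

It follows that at most
$$\kappa_{\rm d}L^{1/p}\,(f(x_0)-f_*)\,\epsilon^{-(p+1)/p},\qquad\kappa_{\rm d}=(p+1)!\,(3/p!)^{(p+1)/p},\tag{3.1}$$
descent steps end at a gradient of norm above $\epsilon$. This is also true if Step 2 is iterated on its own. The role of Step 1 is to control when such steps occur.

**Theorem 3.2** *Suppose that A1–A2 hold. Then the evaluation points of Algorithm 2.1 satisfy*
$$\|g_k\|\le\frac{6\cdot10^p}{p!}\,LR^pk^{-p/n}\quad\text{for all }k\ge1.\tag{3.2}$$
*Moreover, the first index with $\|g_k\|\le\epsilon$ is at most two plus twice the quantity (3.1).*

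**Proof.** Call *stage $j$* the part of the run with radius $\Delta_j$. The points of $\mathcal P_{j+1}$ are $\Delta_{j+1}$-separated and lie in $R\mathcal B$. Comparing volumes gives
$$|\mathcal P_{j+1}|\le(1+2^{j+2})^n\le(5\cdot2^j)^n.$$
Every stage is thus finite. If $x_k$ is evaluated in stage $j$, then
$$k\le2\sum_{i=0}^j(5\cdot2^i)^n\le(10\cdot2^j)^n,\quad\text{so that}\quad\Delta_j\le10Rk^{-1/n}.\tag{3.3}$$

We claim that $\|x_*-z\|\le\Delta_j$ for some $z\in\mathcal P_j$. For $j=0$ this is A2. If it holds for $j$, then $(z,x_*)$ satisfies (2.3), by (2.2) and $g(x_*)=0$. Stage $j$ can therefore end only when $x_*$ is within $\Delta_{j+1}$ of $\mathcal P_{j+1}$, which proves the claim.

The pair $(z,x_*)$ is acceptable at the start of stage $j$. By (2.2), the first point evaluated in that stage has value at most $f_*+2L\Delta_j^{p+1}/(p+1)!$. Lemma 3.1 then shows that every descent step of the stage has $\|s\|^{p+1}\le2\Delta_j^{p+1}$, and hence $\|g(x^+)\|\le6L\Delta_j^p/p!$.

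At the points evaluated in Step 1, (2.2) and (2.3) give $\|g(x)\|\le2L\Delta_j^p/p!$. Together with (3.3), these bounds prove (3.2). The last assertion holds because every second evaluation is a descent step. □

Each descent step ends at a point of lowest value so far. From $k=2$ on, the rate in (3.2) therefore also applies to the best point.

## 4 Lower bounds

In this section, algorithms may use derivatives of all orders. For smooth $f$, we write $[f]=\sup_x\|\nabla^{p+1}f(x)\|$. We call $f$ *unimodal* if

- $f$ is infinitely differentiable;
- $f(x)$ and $\|g(x)\|$ tend to infinity with $\|x\|$;
- $f$ has exactly one critical point, and its Hessian there is positive definite.

Let $\mathcal U(L,R)$ be the set of unimodal members of $\mathcal F(L,R)$. By rescaling $x$ and $f$, we may take $L=1$ and any convenient $R$ in the proofs.

Suppose that a unimodal function is constant on the boundary of a closed ball whose interior contains the minimizer. Then it is strictly larger outside the ball than on the boundary, since otherwise it would have a second local minimizer. We shall use this remark twice.

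A diffeomorphism of $\mathbb R^n$ is *supported in* an open set if it is the identity outside a compact subset of that set. Composing a unimodal function with such a map leaves it unimodal. We need the following form of the disc theorem.

**Lemma 4.1** *Let $O\subset\mathbb R^n$ be open and connected, with $n\ge2$. Suppose that finitely many disjoint closed balls in $O$ are given, with smooth orientation-preserving embeddings into $O$ whose images are disjoint. Then some diffeomorphism supported in $O$ extends all these embeddings.*

For one ball, see [12] or [7, Chapter 8]. The general case follows by induction, because removing finitely many disjoint closed balls from $O$ leaves it connected.

### 4.1 Moving the minimizer

We first show that the only critical point of a function can be moved to a small steep well without the algorithm noticing. Fix smooth radial functions $\chi$, $w$ and $\beta$, with profiles independent of $n$, such that

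- $\chi$ is radially nondecreasing, equals $0$ for $\|u\|\le3$ and equals $1$ for $\|u\|\ge4$;
- $w$ is radially nondecreasing, equals $\frac12\|u\|^2-1$ for $\|u\|\le1$ and equals $0$ for $\|u\|\ge2$;
- $\beta$ equals $1$ for $\|u\|\le\frac12$, equals $0$ for $\|u\|\ge\frac34$, and has $\|\nabla\beta\|\le5$.

The maps $\Lambda_\pm(u)=u\mp\frac1{10}\beta(u)e_1$ satisfy $\|\nabla\Lambda_\pm-I\|\le\frac12$. They are diffeomorphisms supported in the open unit ball, and the parallelogram identity gives
$$\max_\pm\|\Lambda_\pm(u)\|\ge\tfrac1{10}\quad\text{for all }u.\tag{4.1}$$
Choose $\sigma\in(0,\frac14]$ such that
$$\sigma\,[w\circ\Lambda_\pm]\le\tfrac12\quad\text{and}\quad250^{p-1}\sigma\,[\chi(u)\|u\|^2]\le\tfrac12.\tag{4.2}$$
The functions in brackets are fixed smooth functions of $\|u\|^2$ and $u_1$. Hence $\sigma$ may be taken to depend only on $p$. We set $\epsilon_a=\sigma a^p/25$.

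A *landscape* consists of smooth functions $\phi$ and $\psi$, a connected open set $U$, an open ball $A_0\subset U$ with centre $o$, and $Q$ closed balls of radius $5a$, called *sites*. For a site $S$ with centre $c$, put $\chi_S(x)=\chi((x-c)/a)$. We require the following.

- $A_0$ and the sites are pairwise disjoint subsets of $R\mathcal B$, and the centres of the sites lie in $U$.
- $\phi=0$ on $U$, and $\psi(x)=\psi(o)+\|x-o\|^2$ near $o$.
- If $\hat\phi$ is $\phi$ or one of the $\chi_S\phi$, then $[\hat\phi]<1$, and $\hat\phi+\eta\psi$ is unimodal for every $\eta>0$.

**Lemma 4.2** *Consider a landscape, a site $S$ with centre $c$, and an integer $M\ge1$. Let $Z$ be a diffeomorphism supported in $A_0$, and let $A\subset A_0$ be an open ball containing $Z^{-1}(o)$. Let $C$ be the open ball with centre $c$ and radius $a$, and put*
$$f^0=\phi+\eta\,\psi\circ Z.$$
*There are disjoint sets $V_1,\ldots,V_M$ such that, for all small $\eta>0$, we have $f^0\in\mathcal U(1,R)$ and there are functions $f_i^\pm\in\mathcal U(1,R)$ with $[f_i^\pm]<1$ and the following properties.*

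*(i) $f_i^\pm=f^0$ near each point outside $A\cup S\cup V_i$, and $V_i\subset U$.*

*(ii) $f_i^+=f_i^-$ near each point outside $C$.*

*(iii) Every value of $f_i^\pm$ in $C$ is smaller than all its values outside $C$.*

*(iv) $\max_\pm\|\nabla f_i^\pm(x)\|>\epsilon_a$ for every $x\in C$.*

*(v) Within distance $a/10$ of its minimizer $x_*$, the function $f_i^\pm$ equals a constant plus $\lambda\|x-x_*\|^2$, where $0<\lambda\le\sigma a^{p-1}$.*

**Proof.** Let $C'$ be the open ball with centre $c$ and radius $3a$. Join $A$ to $c$ by a smooth simple arc in $U$. Since $n\ge2$, a tubular neighbourhood of this arc contains disjoint connected open sets $V_1,\ldots,V_M\subset U$, each meeting both $A$ and $C'$. The set $O_i=A\cup C'\cup V_i$ is open and connected, and $\chi_S\phi$ vanishes on it.

For a fixed small $\delta>0$, Lemma 4.1 gives a diffeomorphism $D_i$ supported in $O_i$ with
$$D_i(x)=Z^{-1}(o+\delta(x-c))\quad\text{on }c+2a\mathcal B.$$
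The function
$$\chi_S\phi+\eta\,\psi\circ Z\circ D_i=(\chi_S\phi+\eta\psi)\circ Z\circ D_i$$
is unimodal. On $c+2a\mathcal B$, it equals a constant plus $\eta\delta^2\|x-c\|^2$. It thus remains unimodal when we add the radially nondecreasing well $\sigma a^{p+1}w((x-c)/a)$. We define $f_i^\pm$ by composing this sum with the map $c+au\mapsto c+a\Lambda_\pm(u)$.

The well and $\chi_S\phi$ have disjoint supports. By (4.2),
$$[f_i^\pm]\le\max\{[\chi_S\phi],\tfrac12\}+O(\eta)<1$$
for small $\eta$. Similarly, $f^0=(\phi+\eta\psi)\circ Z$ belongs to $\mathcal U(1,R)$. Properties (i) and (ii) hold by construction.

For $\|u\|\le1$, we have
$$f_i^\pm(c+au)=\text{constant}+\lambda a^2\|\Lambda_\pm(u)\|^2,\qquad\lambda=\tfrac12\sigma a^{p-1}+\eta\delta^2.$$
This gives (v) for small $\eta$, and (iii) by the remark preceding Lemma 4.1. Finally, the gradient at $c+au$ has norm at least $\lambda a\|\Lambda_\pm(u)\|$. By (4.1), this is at least $\sigma a^p/20$ for one of the signs, which gives (iv). □

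We next show that an algorithm which settles must visit a fixed fraction of the sites beforehand.

**Lemma 4.3** *Let $T\ge1$, and consider a random landscape taking finitely many values, all with the same $a$, $Q$ and $A_0$. There is an independent random diffeomorphism $Z$, supported in $A_0$ and taking finitely many values, such that the following holds for all small $\eta>0$ and every algorithm.*

*Let $\nu$ be the expected number of sites containing one of $x_0,\ldots,x_{T-1}$ in the run on $f^0$. If $\nu<Q/4$, then, for one of the functions $f_i^\pm$ given by Lemma 4.2, the event (2.1) with $\epsilon=\epsilon_a$ has probability less than $\frac34$.*

**Proof.** Let $M=8T$. For $j=1,\ldots,T$, fix $M$ disjoint open balls in $A_{j-1}$, and let $A_j$ be one of them, chosen uniformly. Let $Z_j$ be a diffeomorphism supported in $A_{j-1}$, determined by these two balls, that takes the centre of $A_j$ to that of $A_{j-1}$. Put $Z=Z_1\circ\cdots\circ Z_T$ and $A=A_T$. Only finitely many functions arise, so one threshold on $\eta$ serves for all of them.

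Consider the run on $f^0$. If $x_l\notin A_{l+1}$ for all $l<j$, then $x_j$ is the point that would be produced with $Z_1\circ\cdots\circ Z_j$ in place of $Z$. That point lies in $A_{j+1}$ with probability at most $1/M$. The first $T$ points therefore meet $A$ with probability at most $T/M=\frac18$.

Now choose the site $S$, the index $i$ and the sign uniformly and independently. The first $T$ points meet $S$ with probability $\nu/Q<\frac14$, and they meet $V_i$ with probability at most $\frac18$. With probability greater than $\frac12$, they thus avoid $A\cup S\cup V_i$. On this event, (i) shows that they are also the first $T$ points of the runs on $f_i^+$ and $f_i^-$ with the same seed.

By (ii), these two runs coincide up to and including their first point in $C$. If they never enter $C$, then $\inf_k\|g_k\|>0$ by unimodality. Otherwise the first entry has an index $k\ge T$, which is improving by (iii). By (iv), $\|g_k\|>\epsilon_a$ for at least one sign.

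Hence (2.1) fails with probability greater than $\frac14$ on average, and therefore for at least one of the functions. □

### 4.2 Optimality of the rate

A flat landscape is enough to match Theorem 3.2.

**Theorem 4.4** *There is a constant $\kappa_{\rm low}>0$, depending only on $p$, with the following property. If $n\ge2$ and an algorithm settles at level $\epsilon$ by time $T\ge1$ on $\mathcal U(L,R)$, then*
$$\epsilon\ge\kappa_{\rm low}LR^pT^{-p/n}.$$

**Proof.** Take $L=R=1$, $\phi=0$, $\psi(x)=\|x\|^2$, $U=\mathbb R^n$ and $a=T^{-1/n}/66$. A maximal $11a$-separated subset of $\frac12\mathcal B$ has at least $(22a)^{-n}\ge9T$ points. The closed balls of radius $5a$ about these points are disjoint and lie in $\mathcal B$.

Discard the ball containing the origin, if there is one, and let the others be the sites. Let $A_0$ be a small ball about the origin. Then $Q\ge8T$ and $\nu\le T<Q/4$. Lemma 4.3 gives $\epsilon>\epsilon_a$, which is the claim with $\kappa_{\rm low}=\sigma/(25\cdot66^p)$. □

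The function in this proof depends on $T$. Repeating the construction inside the well produces a single function that is difficult at infinitely many times.

**Theorem 4.5** *Let $n\ge2$ and $\omega_k\to+\infty$. For every deterministic algorithm, there is an $f\in\mathcal F(L,R)$, smooth near every evaluation point, such that*
$$\limsup_{k\to\infty}\ \omega_kk^{p/n}\|g_k\|=+\infty.$$

**Proof.** Take $L=R=1$. We construct unimodal functions $f_j$ with $[f_j]<1$, nested balls $K_j=o_j+5r_j\mathcal B$ and increasing indices $k_j$ with two properties. First,
$$f_j(x)=f_j(o_j)+\lambda_j\|x-o_j\|^2\ \text{ on }K_j,\qquad0<\lambda_j\le\sigma(250r_j)^{p-1}.$$
Second, the points $x_0,\ldots,x_{k_j}$ of the run on $f_j$ lie outside $K_j$. We start with $f_0(x)=\sigma\|x\|^2$, $K_0=\mathcal B$ and $k_0=-1$.

Given $f_j$, let
$$\phi(x)=\chi((x-o_j)/r_j)\,(f_j(x)-f_j(o_j)).$$
Then $[\phi]<1$ by (4.2). Let $\psi$ be smooth, radial about $o_j$ and radially nondecreasing. Require it to equal $\|x-o_j\|^2$ plus a constant up to radius $4r_j$, and to vanish beyond radius $4.5r_j$. Let $U$ be the open ball of radius $3r_j$ about $o_j$.

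Choose $T>k_j$. Take $A_0$ and the sites from the proof of Theorem 4.4, scaled by $r_j$ and translated by $o_j$, so that $a=r_jT^{-1/n}/66$. This is a landscape, because $\chi_S\phi=\phi$ and $\phi+\eta\psi$ has a positive radial derivative on $K_j\setminus\{o_j\}$.

Apply Lemma 4.3 to the algorithm with $f_j(o_j)$ added to all function values. We obtain a function $f_{j+1}=f_j(o_j)+f_i^\pm$ that equals $f_j$ outside $K_j$ and on which (2.1) fails with $\epsilon=\epsilon_a$. If $\inf_k\|g_k\|>0$ in this run, then $f_{j+1}$ proves the theorem. Otherwise there is an improving index $k=k_{j+1}\ge T$ with $\|g_k\|>\epsilon_a$. If $T$ was chosen large enough, then
$$\omega_kk^{p/n}\|g_k\|\ge\kappa_{\rm low}r_j^p\inf_{l\ge T}\omega_l\ge j.$$

Let $o_{j+1}$ be the minimizer of $f_{j+1}$, and put $r_{j+1}=a/250$. By Lemma 4.2(v), $f_{j+1}$ has the required form on $K_{j+1}\subset K_j$, and its gradient norm there is at most $\epsilon_a$. Hence $x_k\notin K_{j+1}$. Since $K_{j+1}$ is a sublevel set and $k$ is improving, the earlier points also lie outside $K_{j+1}$. This completes the induction.

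The balls $K_j$ shrink to a point $o_\infty$, and the functions $f_j$ are eventually identical near any other point. Since $[f_j]<1$, the Arzelà–Ascoli theorem shows that they converge in $C^p$ to a function $f$ satisfying A1. Passing to the limit in $f_j\ge f_j(o_j)$ shows that $o_\infty\in\mathcal B$ minimizes $f$. Finally, $f=f_j$ outside $K_j$, so the runs on $f$ and $f_j$ agree up to index $k_j$. □

### 4.3 The price of any uniform rate

The sites in Theorem 4.4 lie on almost flat ground. An algorithm content with a very slow rate might hope to visit them by short, cautious steps, and so meet few large gradients. The next theorem shows that this cannot work on all problems.

**Theorem 4.6** *Let $n\ge2$. Suppose that, for every $\epsilon>0$, a given algorithm settles at level $\epsilon$ by some finite time on $\mathcal U(L,R)$. Let $\mathcal U'$ be the set of $f\in\mathcal U(L,R)$ with $f(0)-f_*\le LR^{p+1}$. Then, for every $s\in(0,n/p)$,*
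$$\sup_{f\in\mathcal U'}\ \mathbb E\sum_k\min[1,\|g_k\|]^s=+\infty.\tag{4.3}$$
*Consequently, for no $s\in(0,n/p)$ is there a constant $\kappa$ such that*
$$\mathbb E\,\big|\{k:\|g_k\|>\epsilon\}\big|\le\kappa\,\epsilon^{-s}\quad\text{for all }f\in\mathcal U'\text{ and }\epsilon\in(0,1].\tag{4.4}$$

By Theorem 3.2, Algorithm 2.1 satisfies (4.4) with $s=n/p$, so the threshold is sharp. By (3.1), Step 2 on its own satisfies (4.4) with $s=(p+1)/p$, and its gradients tend to zero on every problem. For $n>p+1$, no modification can make this convergence uniform while retaining that bound.

We first build one scale of the valley used in the proof. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and fix a unit vector $e\in\mathbb R^{n-1}$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Let $\mu:\mathbb R^{n-1}\to[0,1]$ be smooth, equal to $1$ for $\|y\|\le\frac14$ and to $0$ for $\|y\|\ge\frac12$. For small $b>0$ and $\zeta\in\{-1,0,1\}$, define the diffeomorphism
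$$P_\zeta(t,y)=\big(t,\ y-2b\,\zeta\,\mu(y/8)\,\theta(t)\,e\big).$$

**Lemma 4.7** *Let $0<s<n/p$. There are $b\in(0,\frac1{40}]$ and $N\ge2$ with $Nb^{ps}>1$, and maps $\alpha_i(t,y)=(t_i+\tau t,by)$ with $\tau>0$, such that the following holds. For each $\xi\in\{-1,0,1\}^{N+1}$, there are a diffeomorphism $G_\xi$ and disjoint balls $E_i=c_i(\xi_i)+b\mathcal B\subset\operatorname{int}\mathcal B$, $i=1,\ldots,N$, with these properties.*

*(i) $G_\xi=P_{\xi_{N+1}}$ outside a compact subset of $\operatorname{int}\mathcal B$.*

*(ii) $G_\xi(c_i(\xi_i)+bx)=\alpha_i(P_{\xi_{i+1}}(x))$ for $\|x\|\le2$.*

*(iii) Fix $1\le i\le N$, signs $\xi_1,\ldots,\xi_i\in\{\pm1\}$ and a point $x\notin E_1\cup\cdots\cup E_i$. Call any choice of $\xi_{i+1},\ldots,\xi_{N+1}\in\{\pm1\}$ a completion. Then at least one of the following holds:*

- *(a) for all completions, $x$ lies in no $E_j$, and the maps $G_\xi$ coincide near $x$;*
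- *(b) for some completion, $x$ lies in no $E_j$, and the $y$-component of $G_\xi(x)$ has norm at least $b^2$.*

**Proof.** The open unit ball contains $N$ disjoint closed balls $\hat c_i+4b\mathcal B$, with $N$ of order $b^{-n}$. Hence $Nb^{ps}>1$ for small $b$. Put $\tau=1/(40N)$ and $t_i=10i\tau$ for $0\le i\le N$. The ellipsoids $\alpha_i(4\mathcal B)$ are disjoint and lie in $\operatorname{int}\mathcal B$. Lemma 4.1 gives a diffeomorphism $\Gamma$ supported in $\operatorname{int}\mathcal B$ with
$$\Gamma(\hat c_i+bx)=\alpha_i(x)\quad\text{for }\|x\|\le4,\ i=1,\ldots,N.$$

Let $c_i(\xi_i)=\hat c_i+2b\xi_i(0,e)$ and $\xi_0=0$. For $0\le i\le N$ and $-2\le u\le8$, define
$$\gamma_\xi(t_i+\tau u)=(1-\theta(u-3))\,\big(\xi_i+b\,\theta(u)\,\xi_{i+1}\big)+\theta(u-3)\,\xi_{i+1}.\tag{4.5}$$
Extend $\gamma_\xi$ by constants on both sides. It is smooth and bounded by $2$ in absolute value. It equals $0$ for $t\le0$ and $\xi_{N+1}$ for $t\ge\frac12$. Set
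$$H_\xi(t,y)=P_{\xi_{N+1}}(t,y)-2b\,\mu(y)\,\big(\gamma_\xi(t)-\xi_{N+1}\theta(t)\big)(0,e),\qquad G_\xi=H_\xi\circ\Gamma.$$

The map $H_\xi$ preserves $t$ and displaces $y$ by at most $8b$. The displacement is Lipschitz in $y$ with constant $O(b)$, so $H_\xi$ is a diffeomorphism for small $b$. It equals $P_{\xi_{N+1}}$ outside $[0,\frac12]\times\{\|y\|\le\frac12\}$, which gives (i). For $\|y\|\le\frac14$, it equals $(t,y-2b\gamma_\xi(t)e)$, and (4.5) gives (ii).

For (iii), write $\Gamma(x)=(t,y)$, and let $Y$ be the $y$-component of $G_\xi(x)$. Note that
$$x\in E_j\iff\frac{(t-t_j)^2}{\tau^2}+\frac{\|y-2b\xi_je\|^2}{b^2}\le1.$$
If $\|y\|\ge\frac14$, then (b) holds because $\|Y\|\ge\frac14-8b$. If $\|y\|<\frac14$ and $t<t_i$, then (a) holds by (4.5).

Otherwise write $t=t_j+\tau u$, where $i\le j\le N$, $u\ge-2$, and $u<8$ unless $j=N$. Only $E_j$ can contain $x$. In each of the following cases, (b) holds.

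- If $j=i$ and $0\le u\le\frac12$, then $x\notin E_i$ implies $\|y-2b\xi_ie\|\ge b/2$. Hence $\|Y\|\ge b/2-2b^2$.
- If $j>i$ and $u\le1$, choose $\xi_j$ with $\xi_je^Ty\le0$. Then $x\notin E_j$ and $\|Y\|\ge2b-2b^2$.
- In the remaining cases, $x\notin E_j$ for every completion, and the coefficient of $\xi_{j+1}$ in $\gamma_\xi(t)$ is at least $b$. Changing that sign moves $Y$ by at least $4b^2$, so one choice gives $\|Y\|\ge2b^2$. □

The valley floor is the set on which the $y$-component of $G_\xi$ vanishes. By (ii), it leaves $E_i$ at a place that depends on the next sign. We now repeat the construction inside each $E_i$, which makes that sign hard to learn as well.

**Proof of Theorem 4.6.** Take $L=1$ and $R=3$, and fix the objects of Lemma 4.7. For an integer $J_0\ge1$, put
$$Q=N^{J_0},\qquad h=b^{J_0}/7,\qquad a=hb/5.$$
Let $T\ge1$ be a time by which the algorithm settles at level $\epsilon_a$, and choose $J$ with $N^J\ge8T$. The constants $\kappa_1,\kappa_2>0$ below do not depend on $J_0$ or $J$.

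*A random tree.* The nodes are the words $v$ over $\{1,\ldots,N\}$ of length at most $J$. Give independent uniform signs $\xi_v$ to the nonempty words, and take one more such sign $\zeta_\emptyset$. Define
$$\zeta_{vi}=\xi_{v(i+1)}\ \ (i<N),\qquad\zeta_{vN}=\zeta_v.$$
For a leaf, let $\Phi_v=P_{\zeta_v}$. For any other node, put $\xi=(\xi_{v1},\ldots,\xi_{vN},\zeta_v)$, let $\Phi_v=G_\xi$ outside the balls $E_i$, and let
$$\Phi_v(c_i(\xi_{vi})+bx)=\alpha_i(\Phi_{vi}(x))\quad\text{for }x\in\mathcal B.\tag{4.6}$$

By induction, $P_{\zeta_v}^{-1}\circ\Phi_v$ is a diffeomorphism supported in $\operatorname{int}\mathcal B$. Indeed, by Lemma 4.7(ii), $\Phi_v$ is $G_\xi$ composed with rescaled copies of the maps $P_{\zeta_{vi}}^{-1}\circ\Phi_{vi}$. Through (4.6), a node of depth $d$ corresponds to a ball of radius $b^d$ in the domain of $\Phi_\emptyset$.

*The landscape.* Let $\Pi(t,y)=(4-t,y)$. Define $\Psi=\Phi_\emptyset$ for $t\le2$ and $\Psi=\Pi\circ\Phi_\emptyset\circ\Pi$ for $t\ge2$. The two formulas agree for $1<t<3$, and $\Psi$ is a diffeomorphism supported in the interior of $7\mathcal B$.

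Build a second tree, of depth $J_0$, by the same recursion but with all signs equal to $0$. At its $Q$ leaves, replace the identity $P_0$ by independent copies of $x\mapsto\Psi(7x)/7$. The result is a diffeomorphism $\Theta$ supported in $\operatorname{int}\mathcal B$. Denote its $y$-component by $Y$.

Call the $Q$ leaf balls *rooms*. Each is a copy of $7\mathcal B$ scaled by $h$. Its site is the copy of the ball with centre $(2,2b\zeta_\emptyset e)$ and radius $b$, on which $\Psi(t,y)=(t,y-2b\zeta_\emptyset e)$. With $\varpi=hb^{J+2}$ and $o=(-2,0)$, set
$$F(y)=\|y\|^{p+1}\theta(\|y\|/\varpi-1),\qquad\phi=\kappa_1F\circ Y,\qquad\psi=\|\Theta-o\|^2.$$
Let $U=\{\|Y\|<\varpi\}$, and let $A_0$ be the open ball of radius $\varpi$ about $o$. The set $U$ is connected and contains $A_0$ and the centres of the sites.

We check the remaining conditions for a landscape. We have $\|\nabla^lF(y)\|=O(\|y\|^{p+1-l})$ for $0\le l\le p+1$, uniformly in $\varpi$. Near each point of $\mathcal B$,
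$$Y=r\,\hat Y\circ\iota.\tag{4.7}$$
Here $\hat Y$ is the $y$-component of one of the finitely many maps $G_\xi$ and $P_\zeta$, and $\iota$ is a similarity of ratio $1/r$ taking the point into $7\mathcal B$. Outside $\mathcal B$, we have $Y=y$. The chain rule therefore bounds $[F\circ Y]$ independently of $J_0$ and $J$. On a site, $Y$ is a translate of $y$ with $\|Y\|\le5a$, so Leibniz's rule gives the same conclusion for $[\chi_S\,(F\circ Y)]$. A sufficiently small $\kappa_1\le\frac12$ thus ensures $[\hat\phi]<1$.

In the coordinates $(t,y)=\Theta(x)$, each $\hat\phi$ satisfies $y^T\nabla_y\hat\phi\ge0$ and vanishes near the axis $y=0$, while $\psi=(t+2)^2+\|y\|^2$. The only critical point of $\hat\phi+\eta\psi$ is therefore $o$, and it is nondegenerate. Outside $\mathcal B$, the function is at least $\eta\|x-o\|^2$ and its gradient norm is at least $2\eta\|x-o\|$. It is thus unimodal.

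Take $Z$ and $f^0$ from Lemma 4.3. Since the algorithm settles, its first $T$ evaluations on $f^0$ visit at least $Q/4$ sites in expectation. For small $\eta$, we have $f^0\in\mathcal U'$, because $f^0\ge0$ and $\phi(0)\le\frac12$.

Consider a point of a room at which (4.7) holds with $r=hb^d$, $d<J$, and at which $\|Y\|\ge rb^2$. Near this point, $F\circ Y=\|Y\|^{p+1}$. The singular values of $\nabla\hat Y$ are bounded away from zero on $7\mathcal B$. Hence, after a further reduction of $\eta$, all such points satisfy
$$\min[1,\|\nabla f^0\|]\ge\kappa_2(hb^d)^p.\tag{4.8}$$

*Revealing the signs.* Condition on $Z$ and on the algorithm's seed. In each room, keep a pointer to a leaf, initially the first in lexicographic order. The sign $\xi_v$ is revealed once the pointer reaches or passes the first leaf of the subtree of $v$. When the pointer passes the last leaf, the room is *finished*, and $\zeta_\emptyset$ is revealed too.

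An evaluation outside the unfinished rooms is determined by what is already known. Consider an evaluation at a point $x$ of an unfinished room, in the coordinates of $\Psi$. By reflection, we may assume $t\le2$. The balls of the nodes on the path from the root to the pointer are known. Let $v$ be the deepest of these nodes whose ball contains $x$, or the root if there is none, and let $d$ be its depth.

If $v$ is the leaf, advance the pointer by one. This reveals $\zeta_v$ and so determines $\Psi$ near $x$.

Otherwise, let $vi$ be the next node on the path. Then $\xi_{v1},\ldots,\xi_{vi}$ are revealed, while $\xi_{v(i+1)},\ldots,\xi_{vN},\zeta_v$ are distinct unrevealed signs. If $x$ lies in the ball of a node $vj$ with $j<i$, then $\Psi$ is already determined near $x$. The same is true if Lemma 4.7(iii)(a) holds at the node $v$. In these cases, leave the pointer where it is.

In the remaining case, call the evaluation a *probe of depth $d$*, and move the pointer just past the subtree of $v$. This advances it by at most $N^{J-d}$ leaves. It reveals every sign in that subtree, as well as $\zeta_v$, and so determines $\Psi$ near $x$.

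Each evaluation point, and each decision to reveal signs, depends only on the information already revealed. The unrevealed signs therefore remain independent and uniform. At a probe, the completion in Lemma 4.7(iii)(b) occurs with conditional probability at least $2^{-N}$. By (4.8) and $b^{ps}>1/N$, the conditional expectation of $\min[1,\|g_k\|]^s$ at a probe of depth $d$ is at least
$$2^{-N}\kappa_2^s\,h^{ps}N^{-d}.\tag{4.9}$$

*Counting.* Near a point of a site, $\Psi$ depends on $\zeta_\emptyset$. An evaluation at the site of an unfinished room is therefore a probe of depth $0$, and it finishes the room. Hence the first $T$ evaluations finish at least $Q/4$ rooms in expectation.

Finishing a room requires its pointer to advance by $N^J$ leaves, and evaluations other than probes advance it by at most one. Thus
$$\mathbb E\sum_{\text{probes}}N^{-d}\ge\frac Q4-\frac T{N^J}\ge\frac Q8.$$
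Combining this with (4.9) gives
$$\mathbb E\sum_{k<T}\min[1,\|g_k\|]^s\ge2^{-N-3}\kappa_2^s\,7^{-ps}\,(Nb^{ps})^{J_0}.$$
Some realization of $f^0$ achieves at least this average. Since $Nb^{ps}>1$ and $J_0$ is arbitrary, (4.3) follows.

Finally, suppose that (4.4) holds, and take $s'\in(s,n/p)$. For every $f\in\mathcal U'$,
$$\mathbb E\sum_k\min[1,\|g_k\|]^{s'}=\int_0^1s'\epsilon^{s'-1}\,\mathbb E\big|\{k:\|g_k\|>\epsilon\}\big|\,d\epsilon\le\frac{\kappa s'}{s'-s}.$$
This contradicts (4.3) for $s'$. □

## 5 Conclusion

Under A1–A2 and for $n\ge2$, the best vanishing bound on the gradient that holds at all evaluation points is of order $LR^pk^{-p/n}$. For second-order methods, a gradient of norm $\epsilon$ can thus be found in $O(\epsilon^{-3/2})$ evaluations, whereas a method that continues towards criticality needs order $\epsilon^{-n/2}$ before larger gradients are excluded. Accepting a slower uniform rate does not lower the worst-case exponent of the number of large gradients.

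Algorithm 2.1 establishes sharpness and is not proposed for practical use, since it needs $L$ and $R$ and explores globally. Our lower bounds concern statements valid along a whole run, and do not exclude faster bounds in expectation at each fixed index. They also leave open which safeguard best enforces $\lim_k\|g_k\|=0$, without a rate, in a practical filter method.
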